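# Bounds on the cost of shifting and squaring a Hermitian matrix in Krylov subspace methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Krylov steps with a shifted and squared Hermitian matrix may be needed to match $n$ steps with the matrix itself. Accuracy is measured by the angle between an eigenvector and the Krylov space, in exact arithmetic and for the worst starting vector. When the shift is the eigenvalue, $n(n+1)/2$ steps suffice for every spectrum, up to a very large absolute factor in the accuracy. For $n\ge3$ and the best shift that makes the eigenvalue extremal, $\lfloor n^2/3\rfloor$ steps suffice, up to a factor depending only on $n$. In both cases there are spectra on which one step fewer gives almost no progress.

## 1. Introduction

In this paper we find the largest possible cost of replacing a Hermitian matrix $A$ by $A'=-(A-\Lambda)^2$. Johnson and Kennedy [8] study interior eigenvalues through the inclusion of Krylov spaces $\mathcal K_n(A',v)\subseteq\mathcal K_{2n}(A,v)$, which shows that squaring never saves multiplications by $A$. We ask how many it can waste. Krylov methods exploit bands, voids and clusters, so it is not evident that the number of steps needed with $A'$ is bounded by any function of the number needed with $A$.

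Translate $A$ so that the wanted eigenvalue is $0$, and let $E$ be the finite set of its nonzero eigenvalues. For the worst starting vector, $n$ steps multiply the tangent of the angle to the eigenvector by
$$\varepsilon_n(E)=\min\Bigl\{\max_{x\in E}|p(x)|:\ \deg p\le n,\ p(0)=1\Bigr\}.$$
For $m$ steps with $A'$ the factor is $\varepsilon_m(E_\Lambda)$, where $E_\Lambda$ is the image of $E$ under $y_\Lambda(x)=x(x-2\Lambda)$. We write $E^2$ for $E_0$. Call $\Lambda$ *admissible* if $y_\Lambda>0$ on $E$, which means that the wanted eigenvalue gives the strictly largest eigenvalue of $A'$. We shall prove three results.

**I. Shift at the eigenvalue.** *There is an absolute constant $C$ such that, for every $E$ and $n\ge1$,*
$$\varepsilon_{n(n+1)/2}(E^2)\le C\,\varepsilon_n(E).\tag{1}$$
*For every $n\ge1$ and $\delta>0$ there is an $E$ with $\varepsilon_n(E)<\delta$ and $\varepsilon_{n(n+1)/2-1}(E^2)>1-\delta$.*

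**II. Best shift.** *For $n\ge3$ there is a constant $C_n$ such that every $E$ has an admissible $\Lambda$ with*
$$\varepsilon_{\lfloor n^2/3\rfloor}(E_\Lambda)\le C_n\,\varepsilon_n(E).\tag{2}$$
*For every $n\ge3$ and $\delta>0$ there is an $E$ with $\varepsilon_n(E)<\delta$ and $\varepsilon_{\lfloor n^2/3\rfloor-1}(E_\Lambda)>1-\delta$ for all admissible $\Lambda$.*

**III. Explicit constants.** *Let $\kappa=\max_E|x|/\min_E|x|$ and $r=\min(n,4\sqrt\kappa)$. For $n\ge1$ and $m>2nr$,*
$$\varepsilon_m(E^2)\le8\,\varepsilon_n(E)^{m/(nr)-2}.\tag{3}$$

Our value of $C$ is enormous, but by (3) it may be replaced by $8$ if we take $3n^2$ steps.

In §2 we describe where the question arises and what was known. Sections 3 and 4 collect the tools, chief among them an identity for a pair of zeros. The upper bounds are derived in §5, and the examples in §6 give the lower bounds.

## 2. Applications

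Shifting and squaring is the folded spectrum method of electronic structure theory [12]. It has also been used for the Hermitian Dirac operator of lattice QCD, where Johnson and Kennedy found it unnecessary. They compare the Kaniel–Paige–Saad exponents of $A$ and $A'$ and optimize the shift. We compare the actual worst-case convergence, and we do not use their inequality for Ritz values.

The same question arises for a nonsingular Hermitian linear system with spectrum $E$. There $\varepsilon_n(E)$ is the worst relative residual of MINRES, and $\varepsilon_m(E^2)$ is that of conjugate gradients on the normal equations. Thus I and III also compare these two methods.

Two special cases are classical. If $E=-E$ then $\varepsilon_{2n}(E)=\varepsilon_n(E^2)$, and nothing is lost. If the spectrum fills a positive interval, the number of steps for a fixed accuracy rises from order $\sqrt\kappa$ to order $\kappa$. Recent lower bounds for general linear solvers [3] are also expressed through $\kappa$. For non-Hermitian matrices, either of GMRES and the normal equations can be far better than the other [10].

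Finer descriptions of $\varepsilon_n$ for a single set use isolated eigenvalues [1], Lagrange interpolation [5, 9] or Green functions [2, 4]. That a narrow cluster of large eigenvalues may require repeated zeros is familiar from Greenbaum's analysis of finite precision [6], and our examples exploit this effect. We know of no earlier bound on the cost of squaring that depends on $n$ alone and holds for all spectra.

## 3. Basic Properties of Residual Polynomials

For a set $X=\{x_0,\dots,x_n\}$ of distinct nonzero reals put
$$\ell_j=\prod_{k\ne j}\frac{x_k}{x_k-x_j},\qquad\mathcal L(X)=\sum_j|\ell_j|.$$
Since $p(0)=\sum\ell_jp(x_j)$ when $\deg p\le n$, we have $\varepsilon_n(X)=1/\mathcal L(X)$. Helly's theorem then gives the known formula [5, 9]
$$\varepsilon_n(E)=\max\{1/\mathcal L(X):X\subseteq E,\ \#X=n+1\}\tag{4}$$
if $\#E>n$. Otherwise $\varepsilon_n(E)=0$.

Write $v=z+u$ with $0\ne z\in\ker A$ and $u\perp\ker A$, and let $u_x$ be the component of $u$ belonging to $x\in E$. The tangent of the angle between $z$ and $\mathcal K_{n+1}(A,v)$ is the minimum of $\|p(A)u\|/\|z\|$ over $\deg p\le n$, $p(0)=1$. Hence
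$$\varepsilon_n(E)\min_{x\in E}\|u_x\|\le\|z\|\tan\angle\bigl(z,\mathcal K_{n+1}(A,v)\bigr)\le\varepsilon_n(E)\|u\|.\tag{5}$$
By the Cauchy–Schwarz inequality, the upper bound is attained when $\|u_{x_j}\|^2=|\ell_j|$ on an extremal set in (4) and the other components vanish. This justifies our interpretation of $\varepsilon_n$.

Let $|E|=\{|x|:x\in E\}$. Since $|x_k-x_j|\ge\bigl||x_k|-|x_j|\bigr|$, formula (4) gives $\varepsilon_n(|E|)\le\varepsilon_n(E)$. In proving (1) and (3) we may therefore assume that $E\subset(0,\infty)$ and $\#E>n$, and we do so in §§4, 5.1 and 5.3.

Put $\varepsilon=\varepsilon_n(E)$ and let $P$ be a minimizing polynomial. The weights $\ell_j$ now alternate in sign, so $P(e_j)=(-1)^j\varepsilon$ at some points $e_0<\dots<e_n$ of $E$. Thus
$$P(x)=\prod_{j=1}^n(1-x/\xi_j),\qquad 0<e_0<\xi_1<e_1<\dots<\xi_n<e_n,$$
and $|P|>\varepsilon$ outside $[e_0,e_n]$. We set $L=\log(1/\varepsilon)$ and $D=L+\log|P|$, so that $D\le0$ on $E$.

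## 4. Polynomial Bounds

### 4.1. Pairs of Zeros

For $x\ge0$ and $\xi>0$ define
$$p_\xi(x)=\log|1-x/\xi|,\qquad w_\xi(x)=\log(1+x/\xi),\qquad\beta_\xi(x)=\frac{x}{x+\xi},$$
and let $f_\xi=p_\xi+w_\xi=\log|1-x^2/\xi^2|$. Note that $f_\xi\le2w_\xi$ and $\min(1,x/\xi)\le2\beta_\xi(x)$. For $x\ne\xi,\eta$ we have
$$\beta_\eta(\xi)f_\xi(x)+\beta_\xi(\eta)f_\eta(x)=p_\xi(x)\beta_\eta(x)+p_\eta(x)\beta_\xi(x)-\int_0^x(p_\xi\,d\beta_\eta+p_\eta\,d\beta_\xi).\tag{6}$$
Indeed, both sides vanish at $0$, their difference extends continuously across $\xi$ and $\eta$, and both have derivative
$$\frac{2x(x^2-\xi\eta)}{(x^2-\xi^2)(x^2-\eta^2)}.$$
The two coefficients on the left of (6) add up to one. We may think of each pair of zeros of $P$ as sharing one zero of a polynomial in $x^2$.

### 4.2. Counting Functions

Abbreviate the subscript $\xi_j$ to $j$, and put
$$W=\sum_jw_j,\qquad b=xW'=\sum_j\beta_j,\qquad s=xb'=\sum_j\beta_j(1-\beta_j).$$
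Let $M(x)$ be the number of zeros $\xi_j\le x$. The functions $W$ and $b$ are increasing and concave and vanish at $0$. Moreover $s\le b\le W$, $M\le2b$ and $|xs'|\le s$.

Summing (6) over all ordered pairs of zeros gives the first of the identities
$$\sum_jb(\xi_j)f_j(x)=b(x)D(x)-\int_0^xD\,db,\qquad\sum_jf_j=D-L+W,\tag{7}$$
and the second is immediate. Pairing terms also gives
$$\sum_{j\le K}b(\xi_j)=\frac{K^2}2+\sum_{j\le K<i}\frac{\xi_j}{\xi_i+\xi_j}.\tag{8}$$

### 4.3. Oscillation Bound

The function $D(y)-\log|y-\xi_j|$ is concave on $[e_{j-1},e_j]$, and $D$ vanishes at both ends. Write $\zeta=\xi_j-e_{j-1}$ and $t=y-e_{j-1}=\theta(e_j-e_{j-1})$. Then
$$D(y)-\log|y-\xi_j|\ge-(1-\theta)\log\zeta-\theta\log(e_j-\xi_j)\ge-\log(\zeta+t).$$
The negative part of $D$ therefore satisfies $D^-(y)\le\log\bigl((\zeta+t)/|\zeta-t|\bigr)$. By (A.1) in the Appendix, $\int_0^xD^-dy\le2x$ for every $x$. As $b'$ is positive and decreasing, integration by parts yields
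$$\int_0^xD^-db\le2b(x).\tag{9}$$

## 5. Error Bounds

### 5.1. Bounds for the Shift at the Eigenvalue

We shall use $Q(y)=\prod_j(1-y/\xi_j^2)^{k_j}$. The choice $k_j=j$ works while the zeros are spread over many scales. Once they become crowded we change to the weights in (7).

Fix $R$ by $\log R=10^9$, and put $B=64R\log R$. We may assume $L\ge32B$, since otherwise (1) holds with $C=e^{32B}$. Let $x_*$ be the least solution of
$$b(x)=B+18\,b(x/R),$$
with $x_*=\infty$ if there is none. Put $\alpha=x_*/R$, $J=M(\alpha)$ and
$$k_j=j\quad(j\le J),\qquad k_j=\lceil b(\xi_j)\rceil-5\quad(j>J).$$

If $x_*$ is finite, write $b_*=b(x_*)$. Then $\int_\alpha^{x_*}s\,dy/y=b_*-b(\alpha)\ge B$, and $s$ varies by a factor of at most $R$ on this interval. Consequently
$$b\ge s\ge64\ \text{ on }[\alpha,x_*],\qquad J\le2b(\alpha)\le b_*/9.\tag{10}$$
In particular every $k_j$ is positive. From (8), for every $K$,
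$$\sum_{j\le K}k_j\le\sum_{j\le K}\bigl(b(\xi_j)+\tfrac12\bigr)=\frac{K(K+1)}2+\sum_{j\le K<i}\frac{\xi_j}{\xi_i+\xi_j}.\tag{11}$$
Taking $K=n$ shows that $\deg Q\le n(n+1)/2$. It remains to bound $\log|Q(x^2)|=\sum k_jf_j(x)$ at a point $x\in E$ with $P(x)\ne0$.

*Points $x\ge x_*$.* For $j\le J$ the numbers $f_j(x)$ are positive and decreasing in $j$. By summation by parts and (11), replacing these $k_j$ by $b(\xi_j)+\frac12$ can only increase the sum. Writing $W_J=\sum_{j\le J}w_j$ and using $f_j\le2w_j$, we get
$$\log|Q(x^2)|\le\sum_j\bigl(b(\xi_j)-5\bigr)f_j(x)+2W(x)+9W_J(x).$$
Let $I=\int_{x_*/2}^{x_*}D^+db$. Since $(b-5)D\le0$ at $x$, (7) and (9) bound the right side by
$$-I+5L-W(x)+9W_J(x).$$
We also have
$$W_J(x)\le W(x_*)+J\log(x/x_*),\qquad W(x)\ge W(x_*)+b_*\log(x/x_*).$$
Together with (10) these give
$$\log|Q(x^2)|\le-I+5L+8W(x_*).\tag{12}$$

To estimate $I$, put $U=L+W(x_*)$. Then
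$$U\ge32B+b(\alpha)\log R\ge32B+576\,b(\alpha)=32b_*.$$
Now $D(y)=L+W(y)-\sum_j\log\bigl((\xi_j+y)/|\xi_j-y|\bigr)$, and $L+W\ge U/2$ on $[x_*/2,x_*]$ by concavity. Hence (A.1) gives
$$\frac1{x_*}\int_{x_*/2}^{x_*}D\,dy\ge\frac U4-4b_*\ge\frac U8.$$
On this interval $b'\ge s(x_*)/x_*\ge64/x_*$, so $I\ge8U$. By (12), $\log|Q(x^2)|\le-3L$.

*Points $x<x_*$.* Write $b=b(x)$, $x'=x/\sqrt2$ and $K=M(x')\le2b$. Put
$$h=\min(K+1,k_{K+1},\dots,k_n)\ge1.$$
We claim that, for $0<y\le x'$,
$$h\ge M(y)+1+\tfrac14\bigl(K-M(y)\bigr)-2Ky/x'.\tag{13}$$
This is clear if $h=K+1$. Otherwise $h=k_j$ for some $j>\max(K,J)$, so $h\ge b(x'')-5$ with $x''=\max(x',\alpha)\in[\alpha,x_*]$. Let $\Sigma=\sum_{\xi_j>y}\beta_j(x'')$. Since $1-\beta_j(x'')\le y/x'$ when $\xi_j\le y$, we have
$$b(x'')\ge M(y)-Ky/x'+\Sigma,\qquad\Sigma\ge s(x'')-Ky/x',\qquad\Sigma\ge\tfrac12\bigl(K-M(y)\bigr).$$
Averaging the last two inequalities and using $s(x'')\ge64$ proves (13).

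For $j\le K$ put $q_j=\log(x'/\xi_j)\ge0$. Then $f_j\le2q_j+1$ and $p_j\ge q_j-1$ at $x$. For $j>K$ we have $f_j\le0$ and $w_j\le3\beta_j$. Using $\sum_jp_j\le-L$, we obtain
$$\sum_{j>K}k_jf_j\le h\sum_{j>K}f_j\le h\Bigl(-L-\int_0^{x'}M\frac{dy}y+5b\Bigr).$$
For the other indices, (11) gives
$$\sum_{j\le K}k_jq_j=\int_0^{x'}\sum_{j\le M(y)}k_j\,\frac{dy}y\le\int_0^{x'}\frac{M(M+1)}2\frac{dy}y+\sum_{j\le K}\sum_{i>j}\frac{\xi_j}{\xi_i+\xi_j}\log\frac{\min(\xi_i,x')}{\xi_j}.$$
Each term of the double sum is at most $\min(1,x/\xi_i)$, so that sum is at most $2Kb$. Also $\sum_{j\le K}k_j\le K(b+\frac12)$. Combining these estimates with (13), we find
$$\log|Q(x^2)|\le-L-\tfrac14S+28b^2+6b,\qquad S=\int_0^{x'}M(K-M)\frac{dy}y.\tag{14}$$
If $b\le320B$, this is at most $-L$ plus an absolute constant.

To treat $b>320B$, we first show that
$$M(y/\sqrt R)\ge b(y)/40\qquad\text{if }y<x_*\text{ and }b(y)\ge2B.\tag{15}$$
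The definition of $x_*$ gives $b(y/R)\ge b(y)/36$. On the other hand $\beta_\xi(y/R)\le\beta_\xi(y)/\sqrt R$ for $\xi\ge y/\sqrt R$, so $b(y/R)\le M(y/\sqrt R)+b(y)/\sqrt R$. This proves (15).

Applying (15) at $x$ gives $K\ge b/40\ge8B$. For $i=\lceil K/2\rceil$ we have $b(\xi_i)\ge K/4\ge2B$, so (15) applies at $\xi_i$ too. Thus $K/160\le M\le K/2$ on $[\xi_i/\sqrt R,\xi_i)$, and
$$S\ge\frac{K^2\log R}{640}\ge900\,b^2.$$
Now (14) gives $\log|Q(x^2)|\le-L$. This completes the proof of (1).

### 5.2. Bounds for the Best Shift

Here $n\ge3$, the set $E$ may contain points of both signs, and $O(1)$ depends only on $n$.

If all points of $E$ have one sign, let $\Lambda$ tend to infinity on the other side. Then $-y_\Lambda(x)/(2\Lambda)\to x$, and (2) follows from (4) because $n\le\lfloor n^2/3\rfloor$. Otherwise we scale and reflect so that the largest negative point is $-1$ and the smallest positive point is at most $1$. We may also assume $\varepsilon_n(E)<16^{-n}$.

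Take a minimizing polynomial. Its zeros may be assumed real, since replacing $1/\xi$ by its real part does not increase $|1-x/\xi|$ for real $x$. Delete every factor whose modulus is at least $\frac14$ throughout $E$. What remains is $P=\prod_{j\le d}(1-x/\xi_j)$, with $d\le n$, $|\xi_1|\le\dots\le|\xi_d|$ and
$$\max_E|P|\le4^n\varepsilon_n(E)<4^{-n}.$$
Every $x\in E$ then has a zero $\xi$ with $\frac34<x/\xi<\frac54$, and every zero has such an $x$. So all negative zeros lie below $-\frac45$, and there is a zero of each sign with modulus less than $\frac43$.

Put $k_j=\lfloor2j/3\rfloor$, so that $k_1+\dots+k_j=\lfloor j^2/3\rfloor$. We take $Q(y)=\prod_j\bigl(1-y/y_\Lambda(\xi_j)\bigr)^{k_j}$ and use the factorization
$$1-\frac{y_\Lambda(x)}{y_\Lambda(\xi)}=\Bigl(1-\frac x\xi\Bigr)\Bigl(1+\frac x{\xi-2\Lambda}\Bigr).\tag{16}$$
There are two cases for the shift.

(a) If at least three zeros have modulus at most $8$, choose $2\Lambda=-\frac12$, which is admissible. Change $(k_1,k_2,k_3)$ from $(0,1,2)$ to $(1,1,1)$. Every zero satisfies $|\xi_j-2\Lambda|\ge\frac14\max(1,|\xi_j|)$.

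(b) Otherwise choose $2\Lambda=\xi_1+\xi_2$. The same inequality holds for $j\ge3$. We have $y_\Lambda(\xi_2)=-\xi_1\xi_2>0$, and the factor (16) for $\xi_2$ equals $(1-x/\xi_1)(1-x/\xi_2)$. For $x\in E$ with $|x|\le\frac43$, its modulus is at most $(6/5)^n|P(x)|<1$, so $y_\Lambda(x)>0$. For $|x|>\frac43$, positivity follows from $|2\Lambda|<\frac43$. This shift is therefore admissible too.

In both cases $\deg Q\le\lfloor n^2/3\rfloor$, and $P$ divides $Q\circ y_\Lambda$. Fix $x\in E$ with $P(x)\ne0$, and let $J$ be the first index with $|x/\xi_J|\le2$. If $J\le3$, every linear factor of $(Q\circ y_\Lambda)/P$ is $O(1)$ at $x$, as required.

If $J\ge4$, put $p_j=\log|1-x/\xi_j|$ and $q_j=\log|x/\xi_j|$. For $j<J$ the $q_j$ are positive and nonincreasing, and $p_j=q_j+O(1)$. The corresponding factors contribute at most $\sum_{j<J}t_jq_j+O(1)$ to $\log|Q|$, where
$$(t_j)=(2,2,2,2k_4,2k_5,\dots)\ \text{ in (a)},\qquad(t_j)=(1,1,4,2k_4,2k_5,\dots)\ \text{ in (b)}.$$
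Both sequences are nondecreasing, and their first $J-1$ terms have mean at most $2(J-1)/3\le k_J$. By Chebyshev's sum inequality [7], this contribution is at most $k_J\sum_{j<J}p_j+O(1)$.

For $j\ge J$ both factors in (16) are $O(1)$ and $k_j\ge k_J$. These indices contribute at most $k_J\sum_{j\ge J}p_j+O(1)$. Altogether
$$\log|Q(y_\Lambda(x))|\le k_J\log|P(x)|+O(1)\le\log|P(x)|+O(1),$$
which proves (2).

### 5.3. Bounds with Explicit Constants

We return to the polynomial $P$ of §3 and use standard potential theory [11]. The set $F=P^{-1}([-\varepsilon,\varepsilon])\supseteq E$ consists of $n$ real bands, each of equilibrium measure $1/n$. Its Green function $G$ with pole at infinity satisfies $\cosh(nG)=|P|/\varepsilon$ on $\mathbb R\setminus F$ [2, §3]. Its equilibrium measure $\mu$ is the average over $\theta\in[0,\pi]$ of the normalized counting measures of the roots of $P=\varepsilon\cos\theta$.

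Let $g(\cdot,\cdot)$ be the Green function of the complement of $F^2$, and put $g_0=g(0,\infty)$. Christiansen, Simon and Zinchenko [2, (1.8)] prove that
$$\varepsilon_m(F^2)\le e^{\mathrm{PW}}/\cosh(mg_0),\tag{17}$$
where $\mathrm{PW}$ is the sum of the maxima of $g(\cdot,0)$ over the bounded gaps of $F^2$. We estimate $\mathrm{PW}$ and $g_0$ in turn.

Let $\omega$ be the harmonic measure at $0$ of the complement of $F^2$, transferred to $F$. Then $\int f_c\,d\omega=g(c^2,0)-g_0$ for every $c>0$. Integrating in $c$ against $\mu$, and using $\int p_c\,d\mu(c)=G-G(0)$, gives
$$\iint w_c\,d\omega\,d\mu(c)=G(0)-g_0.$$
If $c$ lies in a bounded gap of $F$, then $f_c\le2w_c\le2w_\xi$ for every $\xi$ in the band immediately to its left. Averaging over that band and summing over the gaps yields
$$\mathrm{PW}\le(n-1)g_0+2n\bigl(G(0)-g_0\bigr)\le2\log(2/\varepsilon).\tag{18}$$

Next let $\nu$ be the equilibrium measure of either $F$ or $[e_0,e_n]$, with Green function $G_\nu$. Put $b_\nu=\int\beta_\eta\,d\nu(\eta)$, and define $b_\mu$ likewise. Then $d\sigma=b_\nu\,d\mu+b_\mu\,d\nu$ is a probability measure. Integrating (6) against $d\mu(\xi)\,d\nu(\eta)$ shows that, for $x\in F$,
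$$\int f_\xi(x)\,d\sigma(\xi)=-\int_0^x(G\,db_\nu+G_\nu\,db_\mu)\le-\gamma,\qquad\gamma=\int_0^{e_0}(G\,db_\nu+G_\nu\,db_\mu).$$
The subharmonic function $\gamma+\int\log|1-y/\xi^2|\,d\sigma(\xi)$ is nonpositive on $F^2$ and grows like $\log|y|$. It is therefore at most $g(y,\infty)$, and setting $y=0$ gives $g_0\ge\gamma$.

First take $\nu=\mu$, so that $\gamma=-2\int_0^{e_0}b_\mu\,dG$. For numbers $r_j\in[0,1]$ with $\prod(1-r_j)=1-\tau$ we have $\sum r_j\ge\tau$, and hence $\sum r_j/(1+r_j)\ge\tau/(1+\tau)$. Apply this to the ratios of $x\in[0,e_0]$ to the roots of $P=\varepsilon\cos\theta$. With $t=1-P(x)$ it gives
$$nb_\mu(x)\ge\frac1\pi\int_0^\pi\frac{t\,d\theta}{1+t-\varepsilon\cos\theta}=\frac t{\sqrt{(1+t)^2-\varepsilon^2}}.$$
Since $-n\,dG=dt/\sqrt{(1-t)^2-\varepsilon^2}$, we obtain
$$n^2g_0\ge\int_0^{1-\varepsilon}\frac{2t\,dt}{\sqrt{(1+\varepsilon^2-t^2)^2-4\varepsilon^2}}=L.$$

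Now take $\nu$ for the interval. On $[0,e_0]$ we have
$$b_\nu(x)=\frac x{\sqrt{(x+e_0)(x+e_n)}}\ge\frac x{2e_0\sqrt\kappa},$$
and $G(x)\ge G(0)(1-x/e_0)$ by concavity. Therefore
$$g_0\ge\frac{G(0)}{e_0}\int_0^{e_0}b_\nu\,dx\ge\frac{G(0)}{4\sqrt\kappa}\ge\frac L{4n\sqrt\kappa}.$$
The two choices give $g_0\ge L/(nr)$. With (17) and (18) this proves (3).

### 5.4. Discussion

The bounds apply to an individual starting vector through (5). For $\Lambda=0$, provided that no $u_x$ vanishes,
$$\tan\angle\bigl(z,\mathcal K_{n(n+1)/2+1}(A',v)\bigr)\le C\,\frac{\|u\|}{\min_x\|u_x\|}\,\tan\angle\bigl(z,\mathcal K_{n+1}(A,v)\bigr).$$
For an $N\times N$ matrix the extra ratio is at most $\sqrt N$ if $v$ overlaps all eigenvectors equally, as in the numerical example of [8]. For a uniformly random complex unit vector it is at most $N/\sqrt\delta$ with probability at least $1-\delta$, by a union bound over the coordinates.

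By (4), inequalities (1) and (3) extend to compact sets not containing $0$. The interval $E=[1,\kappa]$ then shows that the divisor $n^2$ in (3) cannot be reduced. As $\kappa\to\infty$ we have $-\log\varepsilon_n(E)\sim2n^2/\kappa$, while the asymptotic rate per step on $E^2$ is $\log\frac{\kappa+1}{\kappa-1}\sim2/\kappa$.

The other half of (3) concerns an eigenvalue well inside a wide void, where $\kappa$ is moderate. There squaring costs only a bounded factor in the number of steps, whatever the structure of the bands. We have not determined the best $C$ in (1), nor whether $C_n$ in (2) can be taken independent of $n$.

## 6. Examples

### 6.1. Adding a Cluster

Fix $\delta>0$ and a bounded set $\mathcal S$ of shifts. Say that $E$ has *type* $(n,m)$ if $\varepsilon_n(E)<\delta$ and each $E_\Lambda$ with $\Lambda\in\mathcal S$ contains a set $Y_\Lambda$ of $m$ positive points, with $\sup_\Lambda\mathcal L(Y_\Lambda)<1+\delta$. By (4), this implies $\varepsilon_{m-1}(E_\Lambda)>1-\delta$ for all $\Lambda\in\mathcal S$.

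Suppose that $E$ has type $(n,m)$ and that the integer $k\ge1$ satisfies
$$n(k-1)<2m.\tag{19}$$
Adjoin the points $X(1+i\eta X^{-n})$ for $0\le i<k$. We claim that the new set has type $(n+1,m+k)$ if we choose $\eta>0$ small and then $X$ large.

If $P$ is a minimizer for $E$, then $P(x)(1-x/X)$ tends to $P$ on the old points and is $O(\eta)$ on the new ones. This gives the first requirement.

For the second, add the images of the new points to $Y_\Lambda$. They have size of order $X^2$ and mutual distances of order $X^{2-n}$, while the old images are bounded. Each old Lagrange weight is multiplied by $1+O(X^{-2})$. Each new weight is $O(X^{n(k-1)-2m})$, which tends to zero by (19). These estimates are uniform on $\mathcal S$, and the claim follows.

### 6.2. Shift at the Eigenvalue

Take $\mathcal S=\{0\}$. The set $\{1\}$ has type $(1,1)$. When $m=n(n+1)/2$, condition (19) allows $k=n+1$. By induction there is a set of type $(n,n(n+1)/2)$ for every $n$, which completes the proof of I.

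### 6.3. Best Shift

Let $E=\{1,-T,-T-t,-T-2t\}$ with $t\ge2$. Take for $\mathcal S$ all its admissible shifts, namely $-T<2\Lambda<1$. The polynomial $(1-x)(1+x/T)^2$ shows that $\varepsilon_3(E)\to0$ as $T\to\infty$ with $t$ fixed.

Put $d=2\Lambda+T>0$. The set $E_\Lambda$ contains
$$y_0=1-2\Lambda\in(0,T+1),\qquad y_1=(T+t)(d+t),\qquad y_2=(T+2t)(d+2t).$$
These satisfy $y_1\ge2y_0$, $y_2\le4y_1$ and $y_2-y_1\ge ty_0$. Their Lagrange weights therefore obey $|\ell_1|\le8/t$ and $|\ell_2|\le2/t$. As the three weights add up to one, $\mathcal L\le1+20/t$. Choosing $t$ large and then $T$ large gives a set of type $(3,3)$.

For $n\ge3$, $m=\lfloor n^2/3\rfloor$ and $k=\lfloor2(n+1)/3\rfloor$ we have
$$n(k-1)\le\frac{2n^2-n}3<\frac{2(n^2-1)}3\le2m,\qquad m+k=\Bigl\lfloor\frac{(n+1)^2}3\Bigr\rfloor.$$
Adding large positive points leaves the admissible shifts unchanged. Hence §6.1 gives a set of type $(n,\lfloor n^2/3\rfloor)$ for every $n\ge3$, which completes the proof of II.

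## Appendix. A Logarithmic Integral

For $\zeta,Z>0$,
$$\int_0^Z\log\frac{\zeta+t}{|\zeta-t|}\,dt\le2Z\min(1,Z/\zeta).\tag{A.1}$$
By scaling we may take $\zeta=1$. The integral is then
$$H(Z)=(Z+1)\log(Z+1)-(Z-1)\log|Z-1|.$$
On $(0,1]$ the ratio $H(Z)/Z^2$ is a power series with nonnegative coefficients, so it is at most $H(1)=2\log2<2$. On $[1,\infty)$ the function $H(Z)-2Z$ is largest at $Z=\coth1$, where it equals $-2\log\sinh1<0$.

## References

1. O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math. 48 (1986).
2. J. S. Christiansen, B. Simon and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, arXiv:2008.09669.
3. M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842.
4. T. A. Driscoll, K.-C. Toh and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev. 40 (1998).
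5. A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math. 33 (1979).
6. A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl. 113 (1989).
7. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
8. C. Johnson and A. D. Kennedy, *Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices*, arXiv:1110.3034.
9. J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT 44 (2004).
10. N. M. Nachtigal, S. C. Reddy and L. N. Trefethen, *How fast are nonsymmetric matrix iterations?*, SIAM J. Matrix Anal. Appl. 13 (1992).
11. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.
12. L.-W. Wang and A. Zunger, *Solving Schrödinger's equation around a desired energy: application to silicon quantum dots*, J. Chem. Phys. 100 (1994).
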